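# LOWER BOUNDS FOR RANDOMIZED-ADAPTIVE DESIGNS THAT DO NOT FAVOR THE TRAILING TREATMENT

Claude

*Autonomous unpublished manuscript*

The efficient randomized-adaptive design (ERADE) of Hu, Zhang and He reaches the Cramér–Rao bound $\sigma^2$ on the allocation variance, but it gives some patients better than even odds of the treatment that is currently trailing. We determine the cost of forbidding this. Our bounds concern two treatments, exponential family responses and a point of equipoise, where the target is $1/2$ and $\sigma>0$. Among regular designs that do not use the final sample size, all those that never favor the trailing treatment have the same limit law. It is $N(0,1/4+2\sigma^2)$, the law of the plain plug-in rule. If the restriction applies only when the lead exceeds $z$ standard errors, we find the smallest second moment that the limit law can have. It exceeds $\sigma^2$ for every $z$, and a modified ERADE attains it. In the same class, the doubly adaptive biased coin asymptotically diverts the fewest patients from the leading treatment among designs with its limit law. For bounded responses we also give a sharp bound that needs only consistency of the allocation in place of regularity.

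*Key words and phrases.* Response-adaptive randomization, biased coin design, individual ethics, convolution theorem, Stein's equation.

**1. Introduction.** A response-adaptive design is usually chosen in two steps. One fixes a target proportion $\rho(\Theta)$, and then looks for a randomization rule that approaches it with little variability [Hu and Rosenberger (2003)]. The simplest rule uses the current estimate $\hat\rho_m$ of the target as the next allocation probability [Melfi, Page and Geraldes (2001)]. This plug-in rule has asymptotic variance $\rho(1-\rho)+2\sigma^2$, where $\sigma^2$ is the Cramér–Rao bound of Hu, Rosenberger and Zhang (2006). The doubly adaptive biased coin design (DBCD) of Hu and Zhang (2004) closes part of the gap, and the ERADE of Hu, Zhang and He (2009) closes all of it.

Later work has enlarged the class of efficient designs. Alkhnefr, Hu and Zhai (2025) and Yagouti, Degenne and Kaufmann (2026) treat several arms. Zhang (2026) constructs efficient designs whose selection bias and entropy are also asymptotically optimal. To first order, therefore, efficiency costs nothing in randomness.

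This paper concerns a different cost, which is visible in the definition of the ERADE. When treatment 1 has received more than its estimated share, the next patient gets it with probability $\alpha\hat\rho_m$, where $\alpha<1$. In the ECMO example of Hu, Zhang and He (2009), the target for ECMO is $0.66$ and $\alpha=1/2$. Some infants thus face odds of two to one *against* ECMO, however strong the evidence in its favor. Since the welfare of participants is a main argument for adaptive randomization [see Sim (2019) for a critical discussion], it is natural to ask how much of the variance reduction survives if such assignments are ruled out.

We call a design *coherent* if the leading treatment always has probability at least $1/2$. The word is borrowed from Cheung (2005), who uses it for a related requirement in dose finding. Our answer is that, at equipoise and for regular designs that do not use the final sample size, none of the reduction survives: every coherent design has exactly the limit law of the plug-in rule. No form is assumed for the allocation probabilities, and normality is part of the conclusion. We also obtain the sharp bound when only a significant lead is protected, and the least number of patients who must be steered away from the leader to reach a smaller normal limit. A last theorem, for bounded responses, shows that an obstruction remains for coherent designs that are irregular or that use the final sample size.

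We know of no earlier lower bound under such a restriction. The bound of Hu, Rosenberger and Zhang (2006) treats the allocation proportion as an arbitrary estimator of the target. Chen and Lu (2026) show that bandit algorithms with small regret have large allocation variability when the arms are nearly tied. Their result does not apply to a smooth interior target, for which the Cramér–Rao bound is attainable. Our method is to apply the convolution theorem of Hájek (1970) at two nearby sample sizes. Coherence gives an inequality between the two, which in the limit becomes a form of Stein's (1972) equation for the normal law.

Section 2 gives the main bound and a design that attains it. Section 3 counts diverted patients and treats irregular designs. Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

**2. Coherent designs.**

*General framework.* Patients arrive one at a time and respond immediately. Let $U_1,U_2,\ldots$ be independent uniform variables on $(0,1)$. Patient $m$ receives treatment 1 if $U_m\le p_m$, and treatment 2 otherwise. Write $X_{m,k}$ for the indicator of treatment $k$, and $N_{m,k}=\sum_{j\le m}X_{j,k}$. The field $\mathcal F_m$ is generated by $U_1,\dots,U_m$, the first $m$ responses and any auxiliary randomization. A *design* is a sequence of $\mathcal F_m$-measurable probabilities $p_{m+1}$. Except in Theorem 3.2, it does not depend on the final sample size $n$.

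CONDITION A. The responses $\xi_{j,k}\in\mathbb R^d$, $j\ge1$, on treatment $k$ are i.i.d. and independent of the randomization. They are the natural statistics of a regular minimal exponential family, with mean $\theta_k$ in the open mean space $\mathcal O_k$ and covariance matrix $V_k$.

CONDITION B. The target $\rho:\mathcal O_1\times\mathcal O_2\to(0,1)$ is twice continuously differentiable.

Both conditions are assumed throughout. Put $\Theta=(\theta_1,\theta_2)$, $v=v_1=\rho(\Theta)$ and $v_2=1-v$. The Cramér–Rao bound is
$$\sigma^2=\sigma^2(\Theta)=\sum_{k=1}^2\frac1{v_k}\Big(\frac{\partial\rho}{\partial\theta_k}\Big)'V_k\frac{\partial\rho}{\partial\theta_k}.$$
With starting values $\theta_{0,k}\in\mathcal O_k$, we use the estimators
$$\hat\theta_{m,k}=\frac{\sum_{j\le m}X_{j,k}\xi_{j,k}+\theta_{0,k}}{N_{m,k}+1}\in\mathcal O_k,\qquad \hat\rho_m=\rho(\hat\Theta_m),\qquad\hat\sigma_m=\sigma(\hat\Theta_m).$$
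The tracking error is $G_m=N_{m,1}-m\hat\rho_m$.

Treatment 1 *leads* at time $m$ if $\hat\rho_m>1/2$, and treatment 2 leads if $\hat\rho_m<1/2$. We call $\Theta$ a *point of equipoise* if $\rho(\Theta)=1/2$ and $\sigma>0$. At such a point we write
$$\nu^2=\tfrac14+\sigma^2 .$$

EXAMPLE 1 (*Binary response*). Let $P_1,P_2$ be the success probabilities. Consider the urn target $(1-P_2)/(2-P_1-P_2)$ and the square-root target $\sqrt{P_1}/(\sqrt{P_1}+\sqrt{P_2})$ of Rosenberger et al. (2001). For both, the leader is the treatment with the higher estimated success rate, and equipoise means $P_1=P_2=P$. There $\sigma^2=P/\{4(1-P)\}$ and $\sigma^2=(1-P)/(16P)$, respectively.

*Coherence and regularity.* Let $0\le z<\infty$. A design is *$z$-coherent* if, for all $m$ beyond a fixed $m_0$,
$$(p_{m+1}-\tfrac12)(\hat\rho_m-\tfrac12)\ge0\qquad\text{whenever}\quad\sqrt m\,|\hat\rho_m-\tfrac12|>z\hat\sigma_m.\tag{2.1}$$
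Thus a treatment that leads by more than $z$ standard errors gets at least a fair chance. *Coherent* means $0$-coherent.

A design is *regular* at $\Theta$, with limit law $\mathcal L$, if for every $h\in\mathbb R^{2d}$,
$$\sqrt n\,\{N_{n,1}/n-\rho(\Theta_n)\}\xrightarrow{D}\mathcal L\qquad\text{under }\Theta_n=\Theta+h/\sqrt n .$$
It is *efficient* at $\Theta$ if it is regular with $\mathcal L=N(0,\sigma^2)$. Regularity is the usual condition that excludes superefficiency at a given point. It says that the limit law remains valid for treatment differences of order $n^{-1/2}$, the range in which trials are powered. The ERADE, the DBCD and the plug-in rule are all regular at equipoise.

For a regular design, Lemma A.1 shows that $G_n/\sqrt n$ converges in law to a variable $R$, and that $\mathcal L$ is the convolution of $N(0,\sigma^2)$ with the law of $R$. We call $R$ the *residual*. Efficiency means $R=0$.

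Let $Z$ be standard normal, and let $R_z$ have the density
$$q_z(x)\propto\exp\{-(|x|+2z\sigma)^2/(2\nu^2)\}.$$

THEOREM 2.1. *Let a $z$-coherent design be regular at a point of equipoise.*

(i) *If $z=0$, then $\mathcal L=N(0,\frac14+2\sigma^2)$.*

(ii) *For every $z$, $\mathsf P(|R|>x)\ge\mathsf P(|R_z|>x)$ for all $x>0$. Consequently, with $\kappa=2z\sigma/\nu$,*
$$\int x^2\,\mathcal L(dx)\ \ge\ \Lambda_z:=\sigma^2+\nu^2\,\mathsf E[(Z-\kappa)^2\mid Z>\kappa]\ >\ \sigma^2 .\tag{2.2}$$

(iii) *For every $z$, if $\mathcal L$ is normal, then its variance is $\frac14+2\sigma^2$.*

By (iii), a regular design with a normal limit and a smaller variance than the plug-in rule violates (2.1) at every level $z$.

*A coherent ERADE.* Consider designs of the form
$$p_1=\hat\rho_0,\qquad p_{m+1}=\hat\rho_m-\delta_m\operatorname{sgn}(G_m),\qquad0\le\delta_m\le1.\tag{2.3}$$
The ERADE has this form, with steps $\delta_m$ of constant order. We take instead
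$$\delta_m=\min\Big\{\max\Big(\frac{z\hat\sigma_m}{\sqrt m},\ (\hat\rho_m-\tfrac12)^2\Big),\ \hat\rho_m(1-\hat\rho_m)\Big\}.\tag{2.4}$$
For $z>0$ and near equipoise, the allocation probability then jumps between the confidence limits $\hat\rho_m\pm z\hat\sigma_m/\sqrt m$.

THEOREM 2.2. *The design (2.3)–(2.4) is $z$-coherent, has $0<p_m<1$, and satisfies $N_{n,1}/n\to\rho(\Theta)$ a.s. It is efficient at every $\Theta$ with $\rho(\Theta)\ne1/2$. At every point of equipoise it is regular with residual $R_z$, so it attains both bounds in Theorem 2.1(ii).*

REMARK 2.1. The following informal argument explains the bound. Regularity makes the residual independent of the lead. The average correction applied to a given tracking error must therefore be the same whatever the lead. When the lead is just above $z$ standard errors, (2.1) leaves room for a correction of only $z\sigma/\sqrt m$ against the leader. So no larger average correction is available at any lead, and the best design uses the whole allowance at every step. Bang-bang rules of this kind are familiar in stochastic control [Beneš, Shepp and Witsenhausen (1980)].

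**3. Diverted patients and irregular designs.** We now allow the coin to favor the trailing treatment, and count the patients affected. Patient $m+1$ is *diverted* if he or she does not receive the leader, but would have received it had $p_{m+1}$ been $1/2$. Given $\mathcal F_m$, this has probability
$$[\operatorname{sgn}(\hat\rho_m-\tfrac12)(\tfrac12-p_{m+1})]^+.\tag{3.1}$$
Let $T_n$ be the number diverted among the first $n$ patients, and put
$$\tau=\sup_{K>0}\ \liminf_{n\to\infty}\mathsf E\min\{T_n/\sqrt n,K\}.$$
Then $\liminf\mathsf ET_n/\sqrt n\ge\tau$. If $T_n/\sqrt n$ converges in law, $\tau$ is the mean of the limit.

The DBCD with parameter $\gamma\ge0$ is given by
$$\operatorname{logit}p_{m+1}=\operatorname{logit}\hat\rho_m+\gamma\{\operatorname{logit}\hat\rho_m-\operatorname{logit}(N_{m,1}/m)\},$$
with $p_1=\hat\rho_0$ and $0\cdot\infty=0$. Its limit law at equipoise is $N(0,\sigma^2+\nu^2/(1+2\gamma))$. As $\gamma$ varies, the variance takes every value in $(\sigma^2,\frac14+2\sigma^2]$.

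THEOREM 3.1. *Let $\Theta$ be a point of equipoise.*

(i) *Every regular design with limit law $N(0,\sigma^2+\nu^2/(1+2\gamma))$, $\gamma\ge0$, has*
$$\tau\ \ge\ \tau_\gamma:=\sqrt{\frac2\pi}\,\Big\{\Big(\sigma^2+\frac{\gamma^2\nu^2}{1+2\gamma}\Big)^{1/2}-\sigma\Big\}.$$
*Equality holds for the DBCD with parameter $\gamma$.*

(ii) *Every design that is efficient at $\Theta$ has $\mathsf ET_n/\sqrt n\to\infty$.*

(iii) *For any positive sequence $\omega_n\uparrow\infty$, some design is efficient at every parameter value and has $\mathsf ET_n\le2\omega_n\sqrt n$.*

Part (iii) is close to the sufficient condition for efficiency in Zhang (2026). It is included to show that (ii) is sharp.

One might hope to escape Theorem 2.1 by giving up regularity, or by saving the correction for the end of a trial of known length. The next theorem shows exactly how small the tracking error can then be made. Let $Z_1,Z_2,Z_3$ be standard normal and let $S$ have the arcsine law on $(0,1)$, all independent. Put
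$$\zeta=\sqrt S\,\Big(\tfrac12Z_1-\sigma\sqrt{Z_2^2+Z_3^2}\Big).$$

THEOREM 3.2. *Let the responses be bounded and let $\Theta$ be a point of equipoise. For each $n$ take a coherent design, which may depend on $n$, and suppose that $\max_{m\le n}|N_{m,1}-m/2|=o_P(n)$. Then*
$$\liminf_{n\to\infty}\mathsf P(|G_n|>x\sqrt n)\ge\mathsf P(\zeta>x)\qquad\text{for all }x>0,\tag{3.2}$$
*and $\liminf\mathsf EG_n^2/n\ge(\nu-\sigma)^2/4$. Moreover,*
$$\sup_h\limsup_{n\to\infty}\frac{\mathsf E_{\Theta_n}\{N_{n,1}-n\rho(\Theta_n)\}^2}{n}\ \ge\ \max_{0<y\le1}\Big\{(1-y^2)\sigma^2+\frac{y(\nu-\sigma)^2}4\Big\}>\sigma^2.\tag{3.3}$$
*There are such designs, with all probabilities in $\{1/3,1/2,2/3\}$, for which $|G_n|/\sqrt n\xrightarrow{D}\zeta^+$. Hence (3.2) is sharp for all $x$ simultaneously.*

Thus no coherent design in this class has the property $G_n=o_P(\sqrt n)$, on which the efficiency of the ERADE rests. We do not claim that the constant in (3.3) is sharp.

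**4. Numerical values and the ECMO trial.** Table 1 evaluates the formulas for Example 1. The relative loss is greatest when the target is flat. For the square-root target at $P=0.8$, coherence multiplies the variance by 18. Protecting only leads of more than two standard errors still multiplies it by about 9.

TABLE 1. *Asymptotic values at $P_1=P_2=P$*

| Target | $P$ | ERADE, $\sigma^2$ | DBCD, $\gamma=2$ | $\Lambda_2$ | $\Lambda_0$ | $\tau_2$ |
|---|---|---|---|---|---|---|
| Square-root | 0.8 | 0.016 | 0.069 | 0.144 | 0.281 | 0.28 |
| Square-root | 0.5 | 0.063 | 0.125 | 0.152 | 0.375 | 0.25 |
| Urn | 0.5 | 0.250 | 0.350 | 0.332 | 0.750 | 0.24 |
| Urn | 0.8 | 1.000 | 1.250 | 1.145 | 2.250 | 0.33 |

The last column shows that a few exceptions buy a great deal. The DBCD with $\gamma=2$ removes four fifths of the excess variance while diverting roughly $0.3\sqrt n$ patients.

For the UK ECMO trial, Hu, Zhang and He (2009) use the success rates $65/93$ and $38/92$ and the urn target. These give $\rho=0.66$ and $\sigma^2=0.28$. With these estimates at $m=185$, ECMO leads by about four standard errors. The ERADE with $\alpha=1/2$ offers the next infant ECMO with probability $0.33$ or $0.83$, according to the sign of $G_m$. The design (2.4) with $z=2$ uses $0.58$ or $0.74$.

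**5. Concluding remarks.** For regular designs that do not use the final sample size, every improvement on the plug-in rule at equipoise requires favoring the trailing treatment for some patients. A protocol may limit this by the strength of the evidence or by the number of patients affected. Theorems 2.1 and 2.2 give the best design under the first kind of limit. Theorem 3.1 does so under the second, among designs with centered normal limits.

We have not treated more than two treatments, or $z>0$ when the design may use the final sample size. The exact local minimax risk in (3.3) also remains to be found.

## APPENDIX: PROOFS

Define
$$D_m=N_{m,1}-mv,\qquad L_m=m(\hat\rho_m-v),\qquad B_m=\sum_{j\le m}(I\{U_j\le v\}-v),\qquad A_m=D_m-B_m .$$
Then $G_m=D_m-L_m$. At equipoise, for $m\ge1$,
$$\operatorname{sgn}(L_m)(A_{m+1}-A_m)\ \ge\ -I\{\text{patient }m+1\text{ is diverted}\}.\tag{A.1}$$
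Let $Q_m=(Q_{m,1},Q_{m,2})$, where $Q_{m,k}=\sum_{j\le m}X_{j,k}(\xi_{j,k}-\theta_k)$. Put $\Gamma=\operatorname{diag}(v_1V_1,v_2V_2)$ and $b=(v_k^{-1}\partial\rho/\partial\theta_k)_{k=1,2}$, so that $b'\Gamma b=\sigma^2$.

A superscript $n$ denotes rescaling, as in $L^n(t)=L_{\lfloor nt\rfloor}/\sqrt n$. Let $Q(t)$ and $B(t)$ be independent Brownian motions with covariances $\Gamma$ and $v_1v_2$ per unit time, and put $W(t)=b'Q(t)$.

Part (b) of the first lemma is Hájek's theorem in its joint form. We include the standard proof because the sampling is adaptive.

LEMMA A.1. (a) *Suppose that $\max_{m\le n}|D_m|=o_P(n)$, where the design may depend on $n$. Then $(Q^n,B^n)\Rightarrow(Q,B)$ on $[0,1]$. For $0<s<1$, the conditional law of their increments on $[s,1]$ given $\mathcal F_{\lfloor sn\rfloor}$ converges in probability to the Brownian law. Uniformly in $t\in[s,1]$,*
$$\hat\Theta_{\lfloor nt\rfloor}-\Theta=O_P(n^{-1/2}),\qquad L^n(t)=b'Q^n(t)+o_P(1).$$

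(b) *A design is regular at $\Theta$ if and only if $D_n=o_P(n)$ and $(G^n(1),Q^n(1))\xrightarrow{D}(R,Q(1))$ with $R$ independent of $Q(1)$. In that case $\mathcal L$ is the law of $R+W(1)$.*

PROOF. (a) The martingale $(Q_m,B_m)$ has predictable covariation $\operatorname{diag}(N_{m,1}V_1,N_{m,2}V_2,mv_1v_2)$ and satisfies the Lindeberg condition. So the martingale functional central limit theorem applies. It also applies to the increments after $\lfloor sn\rfloor$, conditionally on any events in $\mathcal F_{\lfloor sn\rfloor}$ whose probabilities stay away from zero. This gives the conditional statement. The rest follows from $\hat\theta_{m,k}-\theta_k=(Q_{m,k}+\theta_{0,k}-\theta_k)/(N_{m,k}+1)$ and Condition B.

(b) Since $D_m$ has bounded increments, $D_n=o_P(n)$ implies the hypothesis of (a). Write $h_k=V_ka_k$ and $a=(a_1,a_2)$. The log likelihood ratio of $\Theta_n$ to $\Theta$ is $a'Q^n(1)-\frac12a'\Gamma a+o_P(1)$, and $\sqrt n\{\rho(\Theta_n)-v\}\to b'\Gamma a$.

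Suppose that $(G^n(1),Q^n(1))$ converges to $(R,Q(1))$ along a subsequence. By Le Cam's third lemma, the characteristic function of $\sqrt n\{N_{n,1}/n-\rho(\Theta_n)\}$ under $\Theta_n$ tends to
$$\mathsf E\exp\{iu(R+W(1)-b'\Gamma a)+a'Q(1)-\tfrac12a'\Gamma a\}.$$
If $R$ and $Q(1)$ are independent, this is free of $a$, which proves sufficiency.

If the design is regular, the pair is tight, and the display equals the characteristic function $\hat{\mathcal L}(u)$ for all real $a$. By analyticity it does so for complex $a$. The choice $a=i(t-ub)$, with $t\in\mathbb R^{2d}$, gives
$$\mathsf Ee^{iuR+it'Q(1)}=\hat{\mathcal L}(u)e^{u^2\sigma^2/2}\,e^{-t'\Gamma t/2}.$$
So all subsequences have the same limit, and its components are independent. $\square$

The next lemma is the main step. Let $\mathcal D_z$ be the set of smooth functions $\phi(w,x)$ with compact support in $\{|w|>z\sigma\}$ and with $0\le\operatorname{sgn}(w)\phi\le1$. For a regular design put
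$$J(\phi)=\mathsf E\big[\nu^2\,\partial_x\phi(W(1),R)-\{R+2W(1)\}\,\phi(W(1),R)\big].$$

LEMMA A.2. *Let a design be regular at a point of equipoise.*

(a) *If it is $z$-coherent, then $J(\phi)\le0$ for all $\phi\in\mathcal D_z$.*

(b) *In any case, $J(\phi)\le\tau$ for all $\phi\in\mathcal D_0$.*

PROOF. In case (b) set $z=0$. Put $f(w,x)=\int_{-\infty}^x\phi(w,y)\,dy$ and $K=2\sup|f|$. Choose $\eta>0$ such that $\phi=0$ for $|w|\le z\sigma+2\eta$. Fix $s=1-\varepsilon\in(0,1)$, let $r=\lfloor sn\rfloor$, and define
$$\tilde G_n=G_r+(B_n-B_r)-(L_n-L_r)=G_n-(A_n-A_r),$$
$$\Delta_n=f(L^n(1),\tilde G_n/\sqrt n)-f(L^n(1),G_n/\sqrt n).$$

We first compute the limit of $\mathsf E\Delta_n$. Apply Lemma A.1(b) at time $r$, and Lemma A.1(a) to the later increments. This gives
$$(L^n(1),\tilde G_n/\sqrt n)\xrightarrow{D}\big(W(1),\ \sqrt s\,R+B(1)-B(s)-W(1)+W(s)\big),$$
with $R$, $W$ and $B$ independent. Regressing $W(1)-W(s)$ on $W(1)$, we can write the second coordinate as
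$$\sqrt s\,R-\varepsilon W(1)+\{\varepsilon(\tfrac14+s\sigma^2)\}^{1/2}Z,$$
with $Z$ independent of $(R,W(1))$. Lemma A.1(b) at time $n$ gives $(L^n(1),G^n(1))\xrightarrow{D}(W(1),R)$.

Expand $f$ to second order in $x$ about $\sqrt s\,R$. The remainder has expectation $O(\varepsilon^{3/2})$. Since $x\phi(w,x)$ is bounded, $\{f(w,\sqrt s\,x)-f(w,x)\}/\varepsilon\to-\frac12x\phi(w,x)$ boundedly. Therefore, with no moment assumption on $R$,
$$\lim_n\mathsf E\Delta_n=\tfrac12\varepsilon J(\phi)+o(\varepsilon)\qquad(\varepsilon\to0).\tag{A.2}$$

Next we bound $\Delta_n$. Let $E_n$ be the event that $|L_m-L_n|\le\eta\sqrt n$ and $z|\hat\sigma_m-\sigma|\le\eta$ for all $r\le m\le n$. By Lemma A.1(a),
$$\limsup_n\mathsf P(E_n^c)\le\mathsf P\Big(\sup_{t\le\varepsilon}|W(t)|\ge\eta\Big)=o(\varepsilon).$$
We have $\Delta_n=0$ unless $|L^n(1)|>z\sigma+2\eta$. In that case, on $E_n$, every $L_m$ with $r\le m\le n$ has the sign of $L_n$ and satisfies $|L_m|>z\hat\sigma_m\sqrt m$. By (A.1),
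$$\operatorname{sgn}(L_n)(\tilde G_n-G_n)\le T_n-T_r,$$
and the right side is zero in case (a). The function $\operatorname{sgn}(w)f(w,\cdot)$ is nondecreasing and 1-Lipschitz. So in case (a) we get $\Delta_n\le KI_{E_n^c}$, and (A.2) yields $J(\phi)\le0$.

In case (b) we get
$$c_s:=\liminf_n\mathsf E\min\{(T_n-T_r)/\sqrt n,K\}\ \ge\ \tfrac12\varepsilon J(\phi)+o(\varepsilon).$$
Put $n_0=n$ and $n_{j+1}=\lfloor sn_j\rfloor$. For each fixed $k$ and large $n$,
$$\sum_{j<k}\sqrt{\frac{n_j}n}\,\min\Big\{\frac{T_{n_j}-T_{n_{j+1}}}{\sqrt{n_j}},K\Big\}\le\min\Big\{\frac{T_n}{\sqrt n},\frac K{1-\sqrt s}\Big\}.$$
Letting $n\to\infty$ and then $k\to\infty$ gives $\tau\ge c_s/(1-\sqrt s)$. Now let $s\to1$. $\square$

PROOF OF THEOREM 2.1. Let $\psi$ and $\chi$ be smooth, compactly supported and valued in $[0,1]$, with $\chi\not\equiv0$ supported in $(z\sigma,z\sigma+\eta)$. Apply Lemma A.2(a) to $\chi(w)\psi(x)$ and to $-\chi(-w)\psi(x)$. Use the independence of $R$ and $W(1)$, divide by $\mathsf E\chi(W(1))$, and let $\eta\to0$. The result is
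$$\big|\mathsf E[\nu^2\psi'(R)-R\psi(R)]\big|\le2z\sigma\,\mathsf E\psi(R).$$

Let $\mu$ be the law of $R$. The display says that the Schwartz distribution $\nu^2\mu'+x\mu$ lies between the measures $\pm2z\sigma\mu$. Hence $\mu'$ is a Radon measure, so $\mu$ has a locally bounded density $q$. Using the same inequality again, $q$ is locally Lipschitz and
$$|\nu^2q'(x)+xq(x)|\le2z\sigma\,q(x)\qquad\text{a.e.}\tag{A.3}$$

If $z=0$, this forces $R\sim N(0,\nu^2)$, which proves (i).

In general, (A.3) shows that $q/q_z$ is nondecreasing on $(0,\infty)$ and nonincreasing on $(-\infty,0)$. So the ratio of the density of $|R|$ to that of $|R_z|$ is nondecreasing, which gives the stochastic order in (ii). Since $|R_z|/\nu$ has the law of $Z-\kappa$ given $Z>\kappa$, (2.2) follows.

If $\mathcal L$ is normal, so is $R$, as one sees by dividing characteristic functions. Then $\nu^2q'/q+x$ is an affine function with slope $1-\nu^2/\operatorname{Var}R$. It is bounded by (A.3), so $\operatorname{Var}R=\nu^2$. This proves (iii). $\square$

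LEMMA A.3. *Consider a design of the form (2.3).*

(a) *For every $\Theta$, $N_{n,1}/n\to v$ and $\hat\Theta_n\to\Theta$ a.s.*

(b) *If $\sqrt m\,\delta_m\to\infty$ a.s., the design is efficient at $\Theta$.*

(c) *At a point of equipoise, suppose that $\delta_m=c_m/\sqrt m+\gamma_m|G_m|/m$, where $c_m\to c\ge0$ and $\gamma_m\to\gamma\ge0$ a.s. Then $(Q^n,G^n)\Rightarrow(Q,G)$ for a continuous process $G$. For each $t\in(0,1]$, $G(t)/\sqrt t$ is independent of $Q(t)$ and has density proportional to*
$$\exp\big[-\{(1+2\gamma)x^2+4c|x|\}/(2\nu^2)\big].$$
*In particular, the design is regular.*

PROOF. Put $M_m=\sum_{j\le m}(X_{j,1}-p_j)$ and $H_m=M_m-m\hat\rho_m+\sum_{j=0}^{m-1}\hat\rho_j$. Then
$$G_m=H_m-\sum_{j<m}\delta_j\operatorname{sgn}(G_j).\tag{A.4}$$
As in Hu, Zhang and He (2009), consider the last time $l<n$ at which $G_l$ is zero or has the sign opposite to $G_n$. This gives
$$|G_n|\le1+\max_{l<n}\Big\{|H_n-H_l|-\sum_{l<j<n}\delta_j\Big\}.\tag{A.5}$$

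(a) Each $\hat\theta_{m,k}$ tends a.s. to $\theta_k$ if $N_{m,k}\to\infty$, and is eventually constant otherwise. So $\hat\rho_m$ has a limit in $(0,1)$, and $H_m=o(m)$ a.s. By (A.5), $N_{n,1}/n$ has the same limit. Both treatments are therefore used infinitely often, and (a) follows.

(b) By (a), $L_m=b'Q_m+o(\|Q_m\|)+O(1)$ a.s. Also $H_m=M_m-L_m+\sum_{1\le j<m}L_j/j+O(1)$. Hence, for an a.s. finite variable $K$,
$$1+\max_{j\le m}|H_j|+\sum_{j\le m}\frac{|L_j|}j\le K\,\Xi_m,\qquad \Xi_m=\max_{j\le m}(|M_j|+\|Q_j\|)+\sum_{j\le m}\frac{1+\|Q_j\|}j.\tag{A.6}$$
Doob's inequality gives $\mathsf E\,\Xi_m=O(\sqrt m)$, which controls $H^n$ near $t=0$. Away from $0$ we use Lemma A.1(a) and the fact that $M$ is a martingale with bounded increments. Thus $H^n$ is tight, with continuous limits.

In (A.5), the terms with $l\ge(1-\eta)n$ are bounded by $\sqrt n$ times the modulus of continuity of $H^n$ at $\eta$. The other terms are all negative with probability tending to one, since $\sqrt m\,\delta_m\to\infty$. So $G_n=o_P(\sqrt n)$, and Lemma A.1(b) applies.

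(c) Now $p_m\to1/2$ a.s. The increments of the martingale $M_m-B_m$ have conditional variances at most $|p_m-1/2|$, so $M^n-B^n\to0$ uniformly in probability. By (A.6) and Lemma A.1(a), $(Q^n,H^n)\Rightarrow(Q,\beta)$, where
$$\beta(t)=B(t)-W(t)+\int_0^tW(u)\,\frac{du}u .$$
A covariance computation shows that $\beta$ is a Brownian motion with variance $\nu^2$, and that $(\beta(u))_{u\le t}$ is independent of $Q(t)$ [cf. Jeulin and Yor (1990)].

By (A.5), $|G^n(t)|\le n^{-1/2}+2\sup_{u\le t}|H^n(u)|$. With (A.4), this makes $G^n$ tight. Take a joint subsequential limit of $Q^n$, $H^n$, $G^n$ and $\int_0^t\operatorname{sgn}G^n(u)\,du$. The limit $G$ is continuous, $G(0)=0$, and on $(0,1]$
$$dG(t)=d\beta(t)-\Big\{\frac{\gamma G(t)}t+\frac{c\,e(t)}{\sqrt t}\Big\}dt,\tag{A.7}$$
where $|e|\le1$ and $e(t)=\operatorname{sgn}G(t)$ for almost every $t$ with $G(t)\ne0$.

The squared difference of two such solutions with the same $\beta$ is nonincreasing and vanishes at $0$. So the solution is unique, and $G(t)$ is a function of $(\beta(u))_{u\le t}$. This proves the convergence and the independence. By Brownian scaling and uniqueness, the law $\mu$ of $G(t)/\sqrt t$ does not depend on $t$.

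On $(0,1]$, $G$ is a continuous semimartingale with quadratic variation $\nu^2dt$, so it spends zero time at $0$. Let $\psi$ be smooth with compact support. Apply Itô's formula to a primitive of $\psi$ evaluated at $G(t)/\sqrt t$, and take expectations. We obtain
$$\int\big[\nu^2\psi'(x)-\{(1+2\gamma)x+2c\operatorname{sgn}x\}\psi(x)\big]\,\mu(dx)=0.$$
The argument that led to (A.3) now identifies the density. Regularity follows from Lemma A.1(b). $\square$

PROOF OF THEOREM 2.2. When the lead exceeds $z$ standard errors, (2.4) gives $\delta_m\le|\hat\rho_m-1/2|$. So (2.1) holds. The bound $\delta_m\le\hat\rho_m(1-\hat\rho_m)$ gives $0<p_m<1$. Consistency is Lemma A.3(a).

If $v\ne1/2$, then $\delta_m$ has a positive limit, and Lemma A.3(b) applies. At equipoise, $\sqrt m(\hat\rho_m-1/2)^2\to0$ a.s. by the law of the iterated logarithm. So Lemma A.3(c) applies with $c=z\sigma$ and $\gamma=0$, and the density there is $q_z$. $\square$

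PROOF OF THEOREM 3.1. (i) Here $R\sim N(0,\nu^2/(1+2\gamma))$. Integration by parts gives $J(\phi)=2\mathsf E[\{\gamma R-W(1)\}\phi(W(1),R)]$. Let $\phi\in\mathcal D_0$ tend a.e. to $\operatorname{sgn}(w)I\{\operatorname{sgn}(w)(\gamma x-w)>0\}$. By Lemma A.2(b) and the symmetry of $R$,
$$\tau\ge2\,\mathsf E(\gamma R-|W(1)|)^+=\tau_\gamma .$$
The last step uses $2x^+=|x|+x$ and $\mathsf E\big|\gamma R-|W(1)|\big|=\mathsf E|\gamma R-W(1)|$.

The DBCD has the form (2.3). By Lemma A.3(a) and the mean value theorem, $\delta_m=\gamma_m|G_m|/m$ with $\gamma_m\to\gamma$ a.s. So Lemma A.3(c) applies with $c=0$. By (3.1), the compensator of $T_n$ is
$$\sum_{1\le m<n}m^{-1}\big[\gamma_m\operatorname{sgn}(L_m)G_m-|L_m|\big]^+.$$
By (A.5) and (A.6), the terms with $m\le\varepsilon n$ sum to at most an a.s. finite multiple of $\sum_{m\le\varepsilon n}\Xi_m/m$. The latter has mean $O(\sqrt{\varepsilon n})$. Since $W$ spends zero time at $0$, the compensator divided by $\sqrt n$ converges in law to
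$$\int_0^1\big[\gamma\operatorname{sgn}(W(t))G(t)-|W(t)|\big]^+\frac{dt}t .$$
The difference between $T_n$ and its compensator is a martingale with predictable variation $O_P(\sqrt n)$. So $T_n/\sqrt n$ has the same limit. By Lemma A.3(c), its mean is $\mathsf E(\gamma R-|W(1)|)^+\int_0^1t^{-1/2}dt=\tau_\gamma$.

(ii) Here $R=0$. Take $\phi=\chi(w)\psi(x)\in\mathcal D_0$, with $\chi\ge0$ fixed and $\psi'(0)\to\infty$. Then $J(\phi)\to\infty$, so $\tau=\infty$.

(iii) Use (2.3) with $\delta_m=\min\{\omega_m/\sqrt m,\ \hat\rho_m(1-\hat\rho_m)\}$. Lemma A.3(b) gives efficiency. The probability (3.1) is at most $\omega_m/\sqrt m$, and summing gives the bound. $\square$

For Theorem 3.2, call $m\ge1$ a *turn* if $L_{m-1}L_m\le0$. Let $g_m$ be the last turn up to time $m$, and put $Y_m=A_{g_m}+B_m$. Thus $Y_m$ is the imbalance that fair coins since the last turn would have produced. The next lemma says that $Y_n$ carries no information about which treatment leads at the end. It is a discrete counterpart of the balayage formula [Revuz and Yor (1999), Chapter VI].

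LEMMA A.4. *Assume the hypotheses of Theorem 3.2. Let $F(w,y)$ be odd in $w$, bounded, and smooth with bounded derivatives of each order. Then $\mathsf EF(L^n(1),Y^n(1))\to0$.*

PROOF. Put $u(t,w,y)=\mathsf EF(w+W(1-t),y+B(1-t))$ and $u_m=u(m/n,L_m/\sqrt n,Y_m/\sqrt n)$. We must show that $\mathsf Eu_n\to0$. The function $u$ has bounded derivatives and vanishes at $w=0$. Hence
$$|u(t,w,y)|\le C_F|w|,\qquad|u(t,w,y)-u(t,w,y')|\le C_F|w|\min(1,|y-y'|).\tag{A.8}$$

Fix $\varepsilon\in(0,1)$ and $K>0$. Let $\lambda$ be the first $m\ge\lfloor\varepsilon n\rfloor$ with $\min_kN_{m,k}<m/4$ or $\|\hat\Theta_m-\Theta\|>K/\sqrt n$. By Lemma A.1(a), $\limsup_n\mathsf P(\lambda\le n)\to0$ as $K\to\infty$. Below, $C$ may depend on $\varepsilon$, $K$ and $F$, and $m$ ranges over $\lfloor\varepsilon n\rfloor\le m<\lambda\wedge n$. We have
$$\hat\theta_{m+1,k}-\hat\theta_{m,k}=\frac{X_{m+1,k}(\xi_{m+1,k}-\hat\theta_{m,k})}{N_{m,k}+2},\qquad L_{m+1}-L_m=\hat\rho_m-\tfrac12+(m+1)(\hat\rho_{m+1}-\hat\rho_m).$$
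The responses are bounded, so Condition B gives
$$|L_{m+1}-L_m|\le C,\qquad|\mathsf E[L_{m+1}-L_m\mid\mathcal F_m]|\le C/\sqrt n.$$

Write $u_{m+1}-u_m=d_m+j_m$, where $d_m$ is the increment obtained when $Y_{m+1}$ is replaced by $Y_m+B_{m+1}-B_m$. Taylor's formula gives $|\mathsf E[d_m\mid\mathcal F_m]|\le C/n$.

The term $j_m$ vanishes unless $m+1$ is a turn. At a turn $|L_{m+1}|\le C$, so (A.8) gives
$$|j_m|\le C\min\{n^{-1/2},(m+1-g_m)/n\}.$$
At most $1/\delta$ gaps between successive turns are longer than $\delta n$, and they contribute $O(n^{-1/2})$ to $\sum|j_m|$. The total length of the other gaps is at most the number of times that are followed by a turn within $\delta n$ steps. Hence
$$\limsup_n\mathsf E\sum_m|j_m|\le C\int_0^1\mathsf P(W\text{ has a zero in }[t,t+\delta])\,dt.$$
Letting $\delta\to0$ shows that $\mathsf E\sum|j_m|\to0$.

Now cut $[\lfloor\varepsilon n\rfloor,n]$ into $k$ blocks $[r,r']$ of equal length, up to rounding, and fix $\eta>0$. We sum $\mathsf E[I\{r<\lambda\}(u_{r'\wedge\lambda}-u_r)]$ over the blocks, splitting each term according to the size of $L_r$.

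On $\{|L_r|\le\eta\sqrt n\}$ we use the bounds on $d_m$ and $j_m$. This event has limiting probability at most $C\eta$, so these parts contribute at most $C\eta+o(1)$ in total.

On $\{|L_r|>\eta\sqrt n\}$, unless $r<\lambda<r'$ or $\max_{r\le m\le r'}|L_m-L_r|\ge\eta\sqrt n$, there is no turn in $(r,r']$ and
$$u_{r'\wedge\lambda}=u\big(r'/n,\ L_{r'}/\sqrt n,\ (Y_r+B_{r'}-B_r)/\sqrt n\big).$$
The right side has conditional mean $u_r+o_P(1)$ given $\mathcal F_r$. This follows from Lemma A.1(a) and the definition of $u$, since $u$ is bounded and Lipschitz.

Finally, (A.8) bounds the starting value $u_{\lfloor\varepsilon n\rfloor}$. Altogether,
$$\limsup_n|\mathsf Eu_n|\le C_F\sigma\sqrt\varepsilon+C\eta+4\sup|F|\Big\{\limsup_n\mathsf P(\lambda\le n)+k\,\mathsf P\Big(\sup_{t\le1/k}|W(t)|\ge\eta\Big)\Big\}.$$
Let $k\to\infty$, $\eta\to0$, $K\to\infty$ and $\varepsilon\to0$, in that order. $\square$

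PROOF OF THEOREM 3.2. Let $g$ be the last zero of $W$ in $[0,1]$. Since $W$ changes sign in every neighborhood of $g$, we have $g_n/n\to g$ jointly with the convergence in Lemma A.1(a). It is classical that $1-g$ has the arcsine law, and that $|W(1)|/(\sigma\sqrt{1-g})$ is independent of $g$ with the law of $(Z_2^2+Z_3^2)^{1/2}$ [Revuz and Yor (1999), Chapter XII]. So $\zeta$ has the law of $B(1)-B(g)-|W(1)|$.

*The lower bound.* With probability tending to one, $L_n\ne0$ and $g_n>m_0$. The leader is then constant on $[g_n,n]$, and coherence and (A.1) give
$$\operatorname{sgn}(L_n)G_n\ge\operatorname{sgn}(L_n)Y_n-|L_n|.$$
Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. Put $\chi(w,y)=\chi_0(w)\chi_0(y-w-x)$, which vanishes unless $w$ and $y$ are both positive. Write $(w_n,y_n)=(L^n(1),Y^n(1))$. Lemma A.4, applied to $\chi(w,\pm y)-\chi(-w,\pm y)$, gives
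$$\mathsf P(\operatorname{sgn}(L_n)G_n>x\sqrt n)\ge\mathsf E[\chi(w_n,y_n)+\chi(-w_n,-y_n)]+o(1)=\tfrac12\mathsf E\chi(|w_n|,|y_n|)+o(1).$$

Fix $k$ and put $r_i=\lfloor in/k\rfloor$. On $\{r_{i-1}<g_n\le r_i\}$ we have $Y_n=Y_{r_i}+B_n-B_{r_i}$. Pass to a subsequence along which the variables $Y_{r_i}/\sqrt n$ converge in $[-\infty,\infty]$, jointly with the processes. By Lemma A.1(a), $B(1)-B(i/k)$ is independent of the pair formed by $W$ and the $i$th limit. Shifting a centered normal variable makes its absolute value stochastically larger. Hence
$$\liminf_n\mathsf E\chi(|w_n|,|y_n|)\ge\sum_{i=2}^k\mathsf E\Big[I\Big\{\frac{i-1}k<g\le\frac ik\Big\}\,\chi\big(|W(1)|,|B(1)-B(i/k)|\big)\Big].$$
Let $k\to\infty$ and then $\eta\to0$. We obtain
$$\liminf_n\mathsf P(\operatorname{sgn}(L_n)G_n>x\sqrt n)\ge\tfrac12\mathsf P\big(|B(1)-B(g)|>|W(1)|+x\big)=\mathsf P(\zeta>x).\tag{A.9}$$
This proves (3.2).

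Define $\vartheta_0\in(0,\pi/2)$ by $\cos\vartheta_0=\sigma/\nu$. Spherical coordinates for $(Z_1,Z_2,Z_3)$, with $\mathsf ES=1/2$, give
$$\mathsf E(\zeta^+)^2=\frac{3\nu^2}4\int_0^{\vartheta_0}\sin^2(\vartheta_0-\vartheta)\sin\vartheta\,d\vartheta=\frac{\nu^2}4(1-\cos\vartheta_0)^2=\frac{(\nu-\sigma)^2}4 .$$
The bound on $\mathsf EG_n^2$ follows by Fatou's lemma.

*The risk bound.* Take a subsequence along which $(D^n(1),L^n(1))\xrightarrow{D}(D,W(1))$, with $D\in[-\infty,\infty]$. In the proof of Lemma A.1(b) choose $a=tb/\sigma$, $t\in\mathbb R$. By Fatou's lemma, the left side of (3.3) is at least
$$\mathsf E\big[e^{tW(1)/\sigma-t^2/2}(D-\sigma t)^2\big]\qquad\text{for every }t.$$
The average of this over $t\sim N(0,y^{-2}-1)$ is
$$(1-y^2)\sigma^2+y\,\mathsf E\big[e^{(1-y^2)W(1)^2/(2\sigma^2)}\{D-(1-y^2)W(1)\}^2\big].$$
We have $|D-(1-y^2)W(1)|\ge\operatorname{sgn}(W(1))\{D-W(1)\}$. So by (A.9) the last expectation is at least $\mathsf E(\zeta^+)^2$. This proves (3.3), where the strict inequality follows by taking $y$ small.

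*Attainment.* Let $\ell=\lfloor n^{2/3}\rfloor$. Give patient $m+1$ the leader with probability $2/3$ in either of two cases:

- $m<n-\ell$, $\ m-g_m<\ell$ and $L_mD_m<0$;
- $m\ge n-\ell$ and $L_mG_m<0$.

Otherwise toss a fair coin. This design is coherent.

Before time $n-\ell$, $A$ cannot increase while $D\ge0$. Hence, for $l\le m\le n-\ell$,
$$D_m\le D_l^++1+\max_{l\le i\le m}|B_m-B_i|,\tag{A.10}$$
and likewise for $-D$. Thus $\max_{m\le n-\ell}|D_m|=O_P(\sqrt n)$, and the consistency hypothesis holds. By Hoeffding's inequality, with probability tending to one, every run of $\ell$ consecutive tosses of the biased coin in one direction moves $D$ by at least $\ell/7$ in that direction. Note that $\ell/\sqrt n\to\infty$.

By symmetry suppose that $L_n>0$, and fix $\eta>0$. Almost surely, the interval $(g-\eta,g)$ contains a time at which $W>0$, followed by an interval on which $W<0$. So, with probability tending to one, $(g_n-\eta n,g_n)$ contains a turn followed by $\ell$ steps during which treatment 2 leads. During those steps the coin is biased toward treatment 2 as long as $D>0$. Therefore $D\le0$ at some time in that stretch. By (A.10), and since $\eta$ is arbitrary, $D_{g_n+\ell}\le o_P(\sqrt n)$.

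The coin is fair from $g_n+\ell$ to $n-\ell$, so
$$G_{n-\ell}\le B_n-B_{g_n}-L_n+o_P(\sqrt n).$$
In the last $\ell$ steps, $B$ and $L$ vary by $o_P(\sqrt n)$. The process $A$ is nondecreasing there and moves only when $G<0$. The biased coin makes $G\ge0$ at some time in this stretch, with probability tending to one. It follows that $-o_P(\sqrt n)\le G_n\le G_{n-\ell}^++o_P(\sqrt n)$.

Combining both signs,
$$|G_n|\le\big[\operatorname{sgn}(L_n)(B_n-B_{g_n})-|L_n|\big]^++o_P(\sqrt n).$$
The right side divided by $\sqrt n$ converges in law to $\zeta^+$. Together with (3.2), this completes the proof. $\square$

## REFERENCES

Alkhnefr, N., Hu, F. and Zhai, G. (2025). Efficient randomized adaptive designs for multi-arm clinical trials. *Stat. Methods Med. Res.* **34**.

Beneš, V. E., Shepp, L. A. and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics* **4** 39–83.

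Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

Cheung, Y. K. (2005). Coherence principles in dose-finding studies. *Biometrika* **92** 863–873.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

Hu, F. and Rosenberger, W. F. (2003). Optimality, variability, power: Evaluating response-adaptive randomization procedures for treatment comparisons. *J. Amer. Statist. Assoc.* **98** 671–678.

Hu, F., Rosenberger, W. F. and Zhang, L.-X. (2006). Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference* **136** 1911–1922.

Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* **32** 268–301.

Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. *Ann. Statist.* **37** 2543–2560.

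Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. In *Séminaire de Probabilités XXIV. Lecture Notes in Math.* **1426** 227–265. Springer, Berlin.

Melfi, V. F., Page, C. and Geraldes, M. (2001). An adaptive randomized design with application to estimation. *Canad. J. Statist.* **29** 107–116.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

Rosenberger, W. F., Stallard, N., Ivanova, A., Harper, C. and Ricks, M. (2001). Optimal adaptive designs for binary response trials. *Biometrics* **57** 909–913.

Sim, J. (2019). Outcome-adaptive randomization in clinical trials: Issues of participant welfare and autonomy. *Theor. Med. Bioeth.* **40** 83–101.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

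Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.
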